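# On the Best Worst-Case Accuracy of Qualitative Decisions with Many Independent Pros and Cons

Claude

*Autonomous unpublished manuscript*

## Abstract

A person who weighs pros against cons can often rank the arguments without being able to give them numerical weights. We determine how well such a person can decide in the following setting. Two options differ on $n$ ranked arguments, each favoring one option or the other by an independent fair coin. The better option is defined by unknown additive weights that respect the ranking. The *advantage* of a rule is its probability of choosing the better option minus that of choosing the worse, under the least favorable weights. We prove that the best advantage is asymptotic to $\sqrt{8\ln 2/(\pi\ln n)}$, whereas Take the Best only achieves order $n^{-1/2}$. The optimum is approached by a counting rule in which the majority among the $k$ strongest arguments casts a vote of weight $1/k$, with two end corrections and a random resolution of close votes. Every asymptotically optimal rule agrees with this vote on almost all comparisons, and no weighted sum of the arguments is asymptotically optimal. We also find the cost of consistency for ordinal, efficient and preferentially independent rules. Acyclicity asymptotically halves the best advantage. Transitivity together with invariance under replication lowers it to order $n^{-1/4}$, and requiring a weak order lowers it to order $n^{-1/2}$.

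## 1. Introduction

Someone hesitating between two flats will usually be able to list their differences, and to say that the rent matters more than the noise, and the noise more than the view. Saying how much more is far harder. Psychologists have therefore studied procedures that need no numbers. *Take the Best* follows the strongest argument that separates the options (Gigerenzer & Goldstein, 1996), while *tallying* counts the arguments on each side (Dawes, 1979). Decision analysts take another route, and convert the ranks into surrogate weights, which are then added (Barron & Barrett, 1996).

In Artificial Intelligence, Dubois, Fargier, and Bonnefon (2008) gave an axiomatic theory of decisions that are both bipolar and qualitative. Their most decisive rule, Lexi, cancels pros against cons of the same importance and follows the highest level at which an imbalance remains. They characterized it among the refinements of a bipolar possibilistic rule, and showed that it extends Take the Best. Their motivation was to find out how much can be achieved with so coarse a description of preference.

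Axioms answer one part of that question. They do not tell how often a qualitative rule finds the option that a numerical evaluation would have found, whether another rule could do better with the same information, or how much accuracy is lost by insisting on the axioms.

The present paper answers these three questions for independent, unbiased arguments, in the worst case over the weights, as the number of arguments grows. A ranking turns out to carry much more information than Lexi extracts from it. The best way to use it is still qualitative: one reads the arguments from the strongest down, keeps a running count, and chooses the option that stays ahead longer, time being measured on a logarithmic scale. Although the preference to be recovered is a weighted sum, this procedure, suitably softened, asymptotically outperforms *every* weighted sum.

Section 2 sets up the framework, and Section 3 rates the elementary rules. Section 4 contains the main theorem and treats scales with ties. Section 5 examines what the consistency axioms permit and what they cost. Sections 6 and 7 discuss earlier work and open questions. All proofs are in the appendix.

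## 2. A Framework for Rating Qualitative Bipolar Decisions

Options $a$ and $b$ are described by finite sets $A$ and $B$ of arguments, each of which is a pro or a con. We discard the shared arguments and number the others $1,\dots,n$ by decreasing importance. Let $x_i=+1$ if argument $i$ favors $a$, being a pro of $a$ or a con of $b$, and let $x_i=-1$ otherwise. The *running count* and the *$k$-th tally* are
$$S_k=x_1+\dots+x_k,\qquad T_k=\operatorname{sgn}S_k,$$
where $\operatorname{sgn}0=0$.

**Example 1** (Nora's Flat). *Nora finds eleven differences between two flats. The most important one, the rent, favors $a$. The next five favor $b$, and the last five favor $a$. Her running count is*
$$1,\ 0,\ -1,\ -2,\ -3,\ -4,\ -3,\ -2,\ -1,\ 0,\ 1.$$
*Flat $a$ is better if the rent outweighs everything else, and also if all eleven arguments have about the same weight. Flat $b$ is better if the first six have similar weights and the others hardly matter.*

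We make two modelling assumptions.

**Hidden Weights:** There are weights $w_1\ge\dots\ge w_n\ge0$, not all zero, and the better option is given by $f_w(x)=\operatorname{sgn}(w\cdot x)$. The decision-maker only knows the ranking.

**Independent Features:** The vector $x$ is uniformly distributed on $\{-1,1\}^n$.

The second assumption holds, conditionally on the set of arguments that separate the options, whenever both options are drawn independently from the same product distribution.

A *procedure* is a function $g:\{-1,1\}^n\to[-1,1]$. It chooses $a$ with probability $(1+g(x))/2$, so that the value $0$ stands for a coin toss.

**Definition 1.** *The advantage of $g$ and the value of the ranking are*
$$\operatorname{Adv}(g)=\min_w \mathbb E[f_w\,g],\qquad V_n=\max_g\operatorname{Adv}(g).$$

Thus, for any weights that produce no exact ties, $g$ is right with probability at least $(1+\operatorname{Adv}(g))/2$.

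## 3. Elementary Rules and Their Guarantees

The rules in this section are of two kinds. Those of the first kind rely on a single tally, and those of the second replace the ranks by numbers.

### 3.1 Take the Best and Tallying

When all importance levels are distinct, the rules Discri, BiLexi and Lexi of Dubois et al. (2008) reduce to Take the Best, which is the procedure $T_1$. Tallying is $T_n$. Both send Nora to flat $a$.

**Proposition 1.** *We have $(3n)^{-1/2}\le\operatorname{Adv}(T_1)\le n^{-1/2}$ and $\operatorname{Adv}(T_n)\le n^{-1/2}$. Moreover $\operatorname{Adv}(T_k)=O(n^{-1/4})$, uniformly in $k$.*

Each tally is itself a possible true preference, and two tallies of very different lengths are almost uncorrelated. A single tally therefore amounts to a bet on the number of arguments that really matter.

### 3.2 Weighted Sums

One can hedge this bet with surrogate weights. Call *weighted sum* any procedure $\operatorname{sgn}(u\cdot x+\theta)$, where $u\in\mathbb R^n$ and $\theta\in\mathbb R$ are arbitrary.

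**Theorem 1.** *Every weighted sum, and every probabilistic mixture of weighted sums, has advantage at most*
$$\frac{4/\pi+o(1)}{\sqrt{\ln n}},$$
*where the term $o(1)$ depends only on $n$.*

Since the hidden preference is a weighted sum, one might expect this bound to hold for all procedures. The next section shows that it does not.

## 4. The Harmonic Vote

### 4.1 An Asymptotically Optimal Rule

Instead of selecting one tally, we let all of them vote.

**Definition 2.** *The harmonic vote is the procedure $\operatorname{sgn}H$, where*
$$H=\sum_{k=1}^n\frac{T_k}{k}.$$

The vote records which option is ahead after each argument, and ignores the size of the lead. In Nora's case, flat $a$ receives $1+\frac1{11}\approx1.09$ and flat $b$ receives $\frac13+\dots+\frac19\approx1.33$. The harmonic vote chooses $b$, against both Take the Best and tallying.

Our guarantee is proved for a softened version. The first and last tallies, which have neighbors on one side only, receive extra weight, and close votes are resolved at random.

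**Definition 3.** *Let $p_1=(\ln n)^{1/5}$, $p_n=2$, and $p_k=1/k$ for $1<k<n$. For $\beta>0$, the softened harmonic vote is*
$$g_\beta=\tanh\left(\frac{\beta\sum_kp_kT_k}{\sqrt{4\ln2\,\ln n}}\right).$$

**Theorem 2.**

1. *As $n\to\infty$,*
$$V_n=(1+o(1))\sqrt{\frac{8\ln2}{\pi\ln n}}.$$
*The same asymptotic value is reached by procedures with values in $\{-1,1\}$ that satisfy $g(-x)=-g(x)$.*
2. *For every $\varepsilon>0$ there is $\beta$ such that $\operatorname{Adv}(g_\beta)\ge(1-\varepsilon)V_n$ for all large $n$.*
3. *If $\operatorname{Adv}(g_n)=(1-o(1))V_n$, then $\mathbb E|g_n-\operatorname{sgn}H|\to0$.*

Since $\sqrt{8\ln2/\pi}\approx1.329$ exceeds $4/\pi\approx1.273$, no system of surrogate weights is asymptotically optimal. The gap is small, but part 3 shows that the only way to close it is to follow the harmonic vote on almost all comparisons.

The upper bound lets the true preference be the tally $T_k$ with probability proportional to $1/k$. Against this distribution, the harmonic vote is the best reply. The main work is to show that no other weights are more damaging. Monotone weight vectors are positive combinations of those that define the tallies, but $f_w$ is not linear in $w$, so convexity does not settle the matter. We first show that a preference poorly predicted by the vote must involve only a few orders of magnitude of $k$. An inequality for the arcsine function then shows that, among such preferences, the tallies are the worst.

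### 4.2 Scales with Ties

A qualitative scale usually places several arguments on each level. Let $N_i$ be the number of arguments on the $i$ highest occupied levels. In this subsection only, the hidden weights are assumed to be equal within each level. Let $D$ be the number of intervals $[2^j,2^{j+1})$, $j\ge0$, that contain some $N_i$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for every such scale, the best advantage lies between $c/\sqrt D$ and $C/\sqrt D$. The lower bound is reached by a procedure that only uses the tallies $T_{N_i}$.*

In particular, a scale with a fixed number of levels supports a fixed positive advantage, however many arguments there are.

## 5. The Cost of the Axioms

The harmonic vote compares options two at a time. We now ask what remains of its advantage when these comparisons must fit together.

### 5.1 Axioms for Qualitative Rules

Let the importance scale be $\mathbb Q$, with infinitely many pros and cons available on each level. A *rule* is an asymmetric relation $\succ$ between finite sets of arguments. We call it *qualitative* if it satisfies the next three axioms.

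**Ordinality:** Whether $A\succ B$ is unchanged when the arguments of $A\cup B$ are replaced, one for one, by arguments with the same polarities and the same ranking, ties included.

**Preferential Independence:** If $C$ is disjoint from $A\cup B$, then $A\succ B\iff A\cup C\succ B\cup C$.

**Efficiency:** If $y$ is a stronger pro than $z$, then $\{y\}\succ\{z\}\succ\emptyset$. If $y$ is a stronger con than $z$, then $\emptyset\succ\{z\}\succ\{y\}$.

Ordinality forbids any influence from arguments that neither option has. It thus excludes weights computed from ranks in a fixed master list. Some results use one further axiom.

**Homogeneity:** For every $k\ge1$, whether $A\succ B$ is unchanged when each argument is replaced by $k$ copies of the same polarity and level.

The strict parts of Discri, BiLexi and Lexi are qualitative, homogeneous and transitive. We only ask for transitivity of strict preference, so incomplete and quasi-transitive relations are covered.

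### 5.2 Describing the Transitive Rules

Call a comparison *plain* if $A$ and $B$ contain only pros and no level occurs in both. Read its levels from the top, with a running count that starts at $0$ and takes in a whole level at each step. Three numbers summarize this count:

- the *balance* $\operatorname{bal}$ is its final value;
- the *deficit* $\operatorname{def}\ge0$ is minus its smallest value;
- the *lead* is its largest value before it first becomes negative, or $\infty$ if it never does.

**Theorem 4.** *Let $\succ$ be a transitive qualitative rule. There is $h\in\{0,1,\dots,\infty\}$ such that one of the following holds on plain comparisons.*

1. *We have $h\ge1$, and $A\succ B$ if and only if $A\ne B$ and $\operatorname{lead}\ge h$.*
2. *We have $h<\infty$, and there is a real $\gamma\ge0$ such that $A\succ B$ implies $\operatorname{lead}\ge h$ and $\operatorname{bal}\ge\gamma\operatorname{def}$. Conversely, for each $\gamma'>\gamma$ there is a constant $b_0$ such that $\operatorname{lead}\ge h$ and $\operatorname{bal}\ge\gamma'\operatorname{def}+b_0$ imply $A\succ B$.*

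*If the rule is homogeneous, then $h\in\{0,1,\infty\}$, and in case 2 the conditions $\operatorname{lead}\ge h$ and $\operatorname{bal}>\gamma\operatorname{def}$ imply $A\succ B$.*

Case 1 runs from Lexi, at $h=1$, to cumulative dominance, at $h=\infty$. In case 2, the inequality $\operatorname{bal}\ge\gamma\operatorname{def}$ says that $A$ is at least as good as $B$ for all monotone weights between $1$ and $1+\gamma$. The theorem leaves near-ties in this inequality undetermined.

**Corollary 1.** *On plain comparisons, an acyclic qualitative rule either never decides against the strongest argument, or never decides against the majority of the arguments.*

### 5.3 The Advantage Left by Each Axiom

Fix the polarities of $n$ arguments on distinct levels. A qualitative rule then defines a procedure, equal to $1$ if $A\succ B$, to $-1$ if $B\succ A$, and to $0$ otherwise. The advantage of the rule is the least advantage of these procedures over all choices of polarities.

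**Theorem 5.** *As $n\to\infty$, the best advantage of a qualitative rule, which may be chosen as a function of $n$, is*

1. *$(\frac12+o(1))V_n$ among acyclic rules;*
2. *of order $n^{-1/4}$ among transitive homogeneous rules;*
3. *of order $n^{-1/2}$ among strict parts of weak orders.*

Lexi is therefore optimal up to a constant factor among qualitative weak orders. Its low guarantee is forced by the axioms. Allowing incomparability helps: the order $n^{-1/4}$ is reached by following Lexi unless tallying points the other way, and suspending judgment in that case.

## 6. Related Works

The closest quantitative predecessor is the work of Abelson and Tukey (1963). They chose linear coefficients so as to maximize the least correlation with an unknown monotone sequence, using the extreme rays of the monotone cone. The maximin viewpoint, and a loss that is only logarithmic in $n$, go back to their work. Their problem is linear by construction. Ours rates the final choice and allows every procedure, and Theorems 1 and 2 show that the solution is then no longer linear.

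The literature on heuristics mostly identifies environments in which a given rule does well. Martignon and Hoffrage (2002) relate Take the Best to noncompensatory weights. Baucells, Carrasco, and Hogarth (2008) use cumulative dominance to bound the performance of heuristics on random binary attributes, for all weights consistent with a ranking. Barron and Barrett (1996) compare surrogate weights by simulation. We know of no earlier determination of the best worst-case accuracy over all procedures.

The dichotomy behind the last part of Theorem 5 is a variant of the leximin–leximax theorem of d'Aspremont and Gevers (1977). Theorem 4 does without completeness, and also without the negligibility assumption of Dubois et al. (2008). Its lead condition resembles the evidence thresholds of Lee and Cummins (2004). Sums of order-preserving copies of vectors, on which its proof relies, were studied for other purposes by Hofman and Lasota (2018).

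Several tools are borrowed. Logarithmic averages of the signs of a random walk are classical (Erdős & Hunt, 1953), as is their asymptotic normality (Csörgő & Horváth, 1992), for which we include a short proof. Splitting a weighted sum into a head and a regular tail follows Servedio (2007). The closeness of regular weights to first-order Fourier coefficients is used by Matulef, O'Donnell, Rubinfeld, and Servedio (2010). Bounding a covariance by that of dominating increasing functions is an idea of Newman (1980).

## 7. Conclusion

For many independent pros and cons, a ranking supports an advantage that decreases only as $(\ln n)^{-1/2}$. We have found its exact asymptotic value and the essentially unique rule that attains it. This rule is built from counts of arguments and outperforms every weighted sum. The much weaker guarantees of lexicographic rules come from the consistency axioms.

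Several questions remain. The sharp constant is asymptotic, and we do not identify the best procedure for small $n$. We have not shown that the softening in Definition 3 can simply be omitted. Theorem 4 only concerns plain comparisons, and the bound $n^{-1/4}$ is only claimed under homogeneity. Finally, correlated arguments, graded criteria and choices among many options lie outside our model.

## Appendix A. Proofs

Write $L=\ln n$ and $\hat f_i=\mathbb E[fx_i]$, and let $\|\cdot\|$ be the Euclidean norm. "Increasing" means nondecreasing in each coordinate. The letter $c$ denotes positive constants that may change from line to line. Constants are absolute, except that they may depend on $\beta$ where $\beta$ occurs. We use four published inequalities.

**(H)** Increasing functions of $x$ have nonnegative covariance (Harris, 1960).

**(N)** If $Z_1,\dots,Z_r$ are increasing functions of $x$ and $t\in\mathbb R$, then (Newman, 1980)
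$$\Big|\mathbb Ee^{it\sum Z_j}-\prod_j\mathbb Ee^{itZ_j}\Big|\le t^2\sum_{j<l}\operatorname{Cov}(Z_j,Z_l).$$

**(T)** Let $\varphi(t)=t/\ln(e/t)$. For increasing $f,g$ with values in $[-1,1]$,
$$\operatorname{Cov}(f,g)\ge c\,\varphi(\hat f\cdot\hat g).$$
Talagrand (1996) proves this for two-valued functions. Averaging over level sets gives the stated form, because $\varphi$ is convex on $[0,1]$. Note that $\varphi$ is increasing and that $\varphi(t)\ge t^2$.

**(E)** If $|u_1|,\dots,|u_q|\ge b>0$, then $\sum_{i\le q}u_ix_i$ lies in any given half-open interval of length $2b$ with probability at most $q^{-1/2}$ (Erdős, 1945).

We also use $\mathbb E|u\cdot x|\ge\|u\|/\sqrt3$, which follows from Hölder's inequality and the fourth moment.

**Lemma 1.** *Let $u,v$ be unit vectors with entries at most $\epsilon$ in absolute value. Up to errors $O(\epsilon^{1/4})$, and for every $\theta$,*
$$\mathbb E|u\cdot x|=\sqrt{2/\pi},\qquad \mathbb E[\operatorname{sgn}(u\cdot x)\operatorname{sgn}(v\cdot x)]=\tfrac2\pi\arcsin(u\cdot v),$$
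$$\mathbb E[\operatorname{sgn}(u\cdot x+\theta)\operatorname{sgn}(v\cdot x)]\le\tfrac2\pi\arcsin|u\cdot v|.$$

*Proof.* Smooth the sign and the absolute value on an interval of length $s=\epsilon^{1/4}$. By the Berry–Esseen theorem this costs $O(s+\epsilon)$. Replacing the $x_i$ one at a time by standard Gaussians costs $O(s^{-3}\sum_i(|u_i|^3+|v_i|^3))=O(\epsilon/s^3)$, by Taylor's formula. So it suffices to treat a standard Gaussian pair with correlation $r$.

For such a pair, the expected product of signs vanishes at $r=0$. Its derivative in $r$ is four times the joint density at $(-\theta,0)$. This lies between $0$ and $2/(\pi\sqrt{1-r^2})$, and equals the latter when $\theta=0$. $\square$

**Lemma 2.** *Write $u=u'+u''$, where $u'$ keeps $q$ entries of largest absolute value. Then one of the following holds:*

- *(a) $u''\ne0$, and its entries are at most $q^{-1/4}\|u''\|$ in absolute value;*
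- *(b) $\mathbb E|\operatorname{sgn}(u\cdot x+\theta)-\operatorname{sgn}(u'\cdot x+\theta)|=O(q^{-1/4})$ for every $\theta$.*

*Proof.* If $u''=0$, then (b) holds. Otherwise, if (a) fails, then $b=\max_i|u''_i|>q^{-1/4}\|u''\|$. The two signs can only differ when $|u'\cdot x+\theta|\le|u''\cdot x|$. By (E), this has probability at most $q^{-1/2}(1+\mathbb E|u''\cdot x|/b)=O(q^{-1/4})$. $\square$

**Lemma 3.** *For $j\le k$ we have $0<\mathbb E[T_jT_k]=O(\sqrt{j/k})$, and $\mathbb E[T_jT_k]\ge c$ if $k\le2j$. With $\sigma^2=4L\ln2$, the variable $H/\sigma$ tends in law to a standard Gaussian, and $\mathbb E|H|=(\sqrt{2/\pi}+o(1))\sigma$.*

*Proof.* The function $\mathbb E[T_k\mid S_j]$ is odd, nondecreasing, and positive at $S_j=j$. This gives positivity. If $j\le k/2$, then $T_k$ equals $\operatorname{sgn}(S_k-S_j)$, which is independent of $T_j$, unless $|S_k-S_j|\le|S_j|$. By (E) this event has probability $O(\sqrt{j/k})$, which gives the upper bound. By Lemma 1,
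$$\mathbb E[T_jT_k]=\tfrac2\pi\arcsin\sqrt{j/k}+O(j^{-1/8}).$$
Together with positivity, this gives the lower bound for $k\le2j$.

Consider the sum of $T_k/k$ over a block of indices whose logarithms fill an interval of length $\Lambda$. By the last two estimates and dominated convergence, its variance divided by $\Lambda$ tends to
$$2\int_0^\infty\tfrac2\pi\arcsin(e^{-t/2})\,dt=\frac8\pi\int_0^1\frac{\arcsin y}{y}\,dy=4\ln2$$
as $\Lambda\to\infty$, uniformly in the position of the block. In particular $\mathbb EH^2\sim\sigma^2$.

Split $H$ into blocks of equal logarithmic length $\Lambda\sim L^{1/4}$. Their variances also add up to $(1+o(1))\sigma^2$, so their covariances add up to $o(\sigma^2)$. Each block is increasing and bounded by $\Lambda+1=o(\sigma)$. The central limit theorem for independent summands and (N) give convergence in law. The bounded second moment of $H/\sigma$ then gives the value of $\mathbb E|H|$. $\square$

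Each $T_k$ is of the form $f_w$. Averaging over $k$ with weights $1/k$, we get, for every procedure $g$,
$$\operatorname{Adv}(g)\le\frac{\mathbb E[gH]}{\sum_{k\le n}1/k}.\tag{1}$$

We next attach a *profile* to $f=f_w$. Exchanging coordinates shows that $\hat f_1\ge\dots\ge\hat f_n\ge0$, with $\hat f_i=\hat f_j$ when $w_i=w_j$. Since $\hat f\cdot w=\mathbb E|w\cdot x|$, we have $\|\hat f\|\ge1/\sqrt3$. Let $e_k$ be the unit vector with entries $k^{-1/2}$ in the first $k$ places. Then
$$a:=\hat f/\|\hat f\|=\sum_k\lambda_ke_k,\qquad\lambda_k\ge0.$$
For $s>0$, put
$$\kappa(s)=\min(\sqrt s,1/\sqrt s),\qquad r(s)=\sum_k\lambda_k\kappa(s/k),\qquad m=\sum_k\lambda_k.$$
Extending $a$ by zeros, we have $r(s)=s^{-1/2}\int_0^sa_{\lceil t\rceil}\,dt\le1$, and $r(k)=a\cdot e_k$ for $k\le n$. The definitions also give
$$\sum_k\lambda_kr(k)=1,\qquad\int_0^\infty r(s)\frac{ds}s=4m,\qquad r(s)\ge r(t)\,\kappa(s/t).\tag{2}$$
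In particular $m\ge1$. The next lemma is the reason why tallies are the worst case.

**Lemma 4.** *If $0<\delta\le1/(4m)$ and $G=\{s:r(s)\ge\delta^2\}$, then*
$$\int_G\arcsin r(s)\,\frac{ds}s\ge2\pi\ln2-20\,\delta m.$$

*Proof.* Let $r_0=r(s_0)$ be the maximum of $r$. By (2), $r_0\ge1/m$, and the $\lambda_k$ with $r(k)\ge\delta$ add up to at least $(1-\delta m)/r_0$. For each such $k$, the set $G$ contains $\{s:\kappa(s/k)\ge\delta\}$, on which $\kappa(s/k)$ has integral $4(1-\delta)$ against $ds/s$. Since $1/r_0\ge2-r_0$,
$$\int_Gr(s)\frac{ds}s\ge\frac{4(1-2\delta m)}{r_0}\ge8-4r_0-16\,\delta m.$$

The function $b(y)=\arcsin y-y$ is increasing on $[0,1]$. It satisfies $0\le b(y)\le y$ and $4\int_0^1b(y)\,dy/y=2\pi\ln2-4$. As $r(s)\ge r_0\kappa(s/s_0)$,
$$\int_Gb(r(s))\frac{ds}s\ge4\int_{\delta^2}^{r_0}b(y)\frac{dy}y\ge2\pi\ln2-4-4(1-r_0)-4\delta^2.$$
Add the two inequalities. $\square$

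In the next two lemmas, $Y=\sum_kp_kT_k$ with arbitrary $p_k\ge0$, and $\sigma\ge2$ is arbitrary. Put
$$\psi(t)=\tanh(\beta t),\quad g=\psi(Y/\sigma),\quad\alpha=\mathbb E\,\psi'(Y/\sigma),\quad\Gamma=1+\max_k\mathbb E[T_kY].$$

**Lemma 5.** *Let $f$ be odd and increasing, with values in $[-1,1]$, and suppose $\mathbb E[fg]\le3/\sigma$. For every set $K$ of indices, with $P=\sum_{k\in K}p_k$,*
$$\sigma\,\mathbb E[fg]\ge\alpha\sum_{k\in K}p_k\mathbb E[fT_k]-O\left(\frac{P(P+\Gamma)}\sigma\right).$$

*Proof.* Let $U=\sum_{k\in K}p_kT_k$. The function $\psi((Y-U)/\sigma)$ is increasing, so by (H) its product with $f$ has nonnegative expectation. Taylor's formula and $|U|\le P$ give
$$\sigma\,\mathbb E[fg]\ge\mathbb E[fU\psi'(Y/\sigma)]-O(P^2/\sigma).$$

The two functions $f+T_k\pm fT_k$ are increasing. So are the two functions $2\beta g\pm\psi'(Y/\sigma)$, because $|\psi''|\le2\beta\psi'$. Apply (H) with both signs positive, then with both signs negative, and add:
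$$\operatorname{Cov}\big(fT_k,\psi'(Y/\sigma)\big)\ge-2\beta\big(\mathbb E[fg]+\mathbb E[T_kg]\big).$$
Since $\beta Y/\sigma-g$ is increasing, $\mathbb E[T_kg]\le\beta\Gamma/\sigma$. Hence $\mathbb E[fT_k\psi'(Y/\sigma)]\ge\alpha\mathbb E[fT_k]-O(\Gamma/\sigma)$. Multiply by $p_k$ and sum over $K$. $\square$

**Lemma 6.** *Let $f=f_w$. If $\mathbb E[fg]\le3/\sigma$, and $\mathbb E[T_kg]\ge c/\sigma$ whenever $\lambda_k>0$, then $m=O(\ln\sigma)$.*

*Proof.* The function $F(s)=\mathbb E[g\mid S_k=s]$ is odd and nondecreasing. By Chebyshev's association inequality,
$$\mathbb E[gS_k]=\mathbb E\big[F(|S_k|)\,|S_k|\big]\ge\mathbb E[gT_k]\,\mathbb E|S_k|.$$
Thus $\hat g\cdot e_k\ge c/\sigma$ whenever $\lambda_k>0$, and so $\hat f\cdot\hat g\ge cm/\sigma$. As $m\ge1$, (T) gives $3/\sigma\ge cm/(\sigma\ln\sigma)$. $\square$

*Proposition 1.* We have $\mathbb E[T_1T_n]=\mathbb E|S_n|/n\le n^{-1/2}$, which bounds both advantages from above. For $f=f_w$, we have $\mathbb E[fT_1]=\hat f_1\ge\|\hat f\|/\sqrt n\ge(3n)^{-1/2}$. Testing $T_k$ against $T_1$ and $T_n$ gives $\operatorname{Adv}(T_k)=O(\min(k^{-1/2},\sqrt{k/n}))$, by Lemma 3. $\square$

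*Theorem 1.* By (1) and linearity, it suffices to show that $\mathbb E[gH]\le(4/\pi+o(1))\sqrt L$ for $g=\operatorname{sgn}(u\cdot x+\theta)$. Apply Lemma 2 with $q=\lceil L^{16}\rceil$, and let $I$ be the set of the $q$ selected coordinates. The indices $k<q^2$ contribute $O(\ln L)$ to $\mathbb E[gH]$. For $k\ge q^2$, let $T'_k$ be the sign of the sum of the $x_i$ with $i\le k$ and $i\notin I$. By (E), $\Pr(T_k\ne T'_k)=O(q^{-1/2})$.

In case (b), independence gives $\mathbb E[gT_k]=O(q^{-1/4})$ for $k\ge q^2$, and we are done. In case (a), let $r_k$ be the correlation between $u''\cdot x$ and the sum that defines $T'_k$. Conditioning on the coordinates in $I$, Lemma 1 gives
$$\mathbb E[gT_k]\le\tfrac2\pi\arcsin|r_k|+O(1/L)\le\tfrac2\pi\big(|r_k|+r_k^2\big)+O(1/L).$$
Hardy's inequality, $\sum_k(\frac1k\sum_{i\le k}v_i)^2\le4\|v\|^2$, yields $\sum_{k\ge q^2}r_k^2/k\le4/(1-1/q)$. By the Cauchy–Schwarz inequality, $\sum_{k\ge q^2}|r_k|/k\le(2+o(1))\sqrt L$. The claim follows. $\square$

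*Theorem 2.* Let $\sigma^2=4L\ln2$. By (1) and Lemma 3,
$$V_n\le\mathbb E|H|/L=(1+o(1))\sqrt{8\ln2/(\pi L)}.$$

For the lower bound, fix $\beta$ and take the $p_k$ of Definition 3, so that $g=g_\beta$. By Lemma 3, $\Gamma=O(L^{1/5})$. Since $|Y-H|=o(\sigma)$, we also have
$$\alpha\to\alpha_\beta:=\mathbb E\psi'(Z)=\mathbb E[Z\tanh(\beta Z)],$$
where $Z$ is a standard Gaussian. We show that, uniformly in $f=f_w$,
$$\sigma\,\mathbb E[fg]\ge4\alpha_\beta\ln2-o(1).\tag{3}$$
As $4\alpha_\beta\ln2<3$, we may assume $\mathbb E[fg]\le3/\sigma$. The error in Lemma 5 is $o(1)$ whenever $P=O(L^{1/5})$.

**Step 1: few scales are involved.** Fix $k$. Either $\mathbb E[T_kg]>3/\sigma$, or Lemma 5 applies to $T_k$ with $K=\{j:k/2\le j\le k\}$. By Lemma 3, in both cases $\mathbb E[T_kg]\ge c/\sigma$ for large $n$. Lemma 6 then gives $m=O(\ln L)$.

**Step 2: no argument is influential.** Lemma 5 with $K=\{1\}$ gives $\alpha p_1\hat f_1\le3+o(1)$. So every $\hat f_i$ is at most $\eta$, where $\eta$ is a fixed multiple of $L^{-1/5}$.

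**Step 3: Gaussian approximation.** Split $w=w'+w''$ as in Lemma 2, with $q=\lceil\eta^{-1/2}\rceil$, and let $f''=\operatorname{sgn}(w''\cdot x)$. The value $f''(x)$ lies between $f(x)$ and the value of $f$ after flipping the $q$ selected coordinates. Flipping coordinate $i$ changes $f$ by $2\hat f_i$ in expected absolute value. Hence $\mathbb E|f-f''|\le2q\eta=O(\sqrt\eta)$.

Case (b) of Lemma 2 is impossible. It would make $f$ close to two independent functions of mean zero, forcing $\mathbb Ef^2=o(1)$, whereas $\mathbb Ef^2\ge1/2$. So the unit vector $u=w''/\|w''\|$ has entries at most $\eta^{1/8}$. The entries of $a$ are at most $\sqrt3\,\eta$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\hat f\cdot u=\mathbb E[f\,(u\cdot x)]\ge\sqrt{2/\pi}-O(\eta^c),\qquad\|\hat f\|=\mathbb E[f\,(a\cdot x)]\le\sqrt{2/\pi}+O(\eta^c).$$
It follows that $\|a-u\|=O(\eta^c)$. The arcsine is Hölder continuous with exponent $1/2$, so Lemma 1 gives
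$$\mathbb E[fT_k]=\tfrac2\pi\arcsin r(k)+O(\eta^c)\qquad(1/\eta\le k\le n).\tag{4}$$

**Step 4: collecting the votes.** Apply Lemma 4 with $\delta=(\ln L)^{-2}$, so that $\delta m\to0$. Let $K$ consist of $n$ and of the integers $k\in[1/\eta,n)$ for which $[k,k+1]$ meets $G$. On each of these intervals $r\ge\delta^2/\sqrt2$, so (2) gives $P=O(m/\delta^2)=O((\ln L)^5)$.

We compare the integral of Lemma 4 with a sum over $K$, in three ranges.

- For $s\le2/\eta$ we have $r(s)\le\sqrt3\,\eta\sqrt s$. This range contributes $O(\sqrt\eta)$.
- On $[k,k+1]$ we have $\arcsin r(s)\le\arcsin r(k)+O(k^{-1/2})$. Over $k\ge1/\eta$, these errors contribute $O(\sqrt\eta)$.
- For $s\ge n$ we have $r(s)=r(n)\sqrt{n/s}$. By convexity of the arcsine, this range contributes at most $2\arcsin r(n)=p_n\arcsin r(n)$.

Therefore $\sum_{k\in K}p_k\arcsin r(k)\ge2\pi\ln2-o(1)$. Since $P\eta^c\to0$, (4) gives $\sum_{k\in K}p_k\mathbb E[fT_k]\ge4\ln2-o(1)$. Lemma 5 now proves (3). As $\alpha_\beta\to\sqrt{2/\pi}$ when $\beta\to\infty$, we obtain part 2 and the value of $V_n$.

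To obtain two-valued procedures, round $g_\beta$ at random to an odd function $g^*$ with values in $\{-1,1\}$ and mean $g_\beta$, independently on each pair $\{x,-x\}$. By Hoeffding's inequality, $\mathbb E[f_wg^*]$ differs from $\mathbb E[f_wg_\beta]$ by more than $1/n$ with probability at most $2\exp(-2^{n-2}/n^2)$. There are only $2^{O(n^2)}$ functions $f_w$, since they correspond to faces of an arrangement of at most $2^n$ hyperplanes in $\mathbb R^n$. So, for large $n$, some rounding loses at most $1/n$. Letting $\beta$ grow slowly with $n$ completes part 1.

For part 3, (1) gives $\mathbb E[g_nH]\ge(1-o(1))\mathbb E|H|$, that is, $\mathbb E\big[|H|\,|g_n-\operatorname{sgn}H|\big]=o(\sigma)$. For each $t>0$ it follows that $\mathbb E|g_n-\operatorname{sgn}H|\le2\Pr(|H|\le t\sigma)+o(1)$. Use Lemma 3 and let $t\to0$. $\square$

*Theorem 3.* Pick one of the $N_i$ in each of the $D$ intervals, and call these $k_1<\dots<k_D$. Let $Y=\sum_jT_{k_j}$, $\sigma=\sqrt D$ and $\beta=1$. By Lemma 3, $\Gamma=O(1)$ and $\mathbb EY^2=O(D)$, so $\alpha\ge c$. Each $T_{k_j}$ is a possible true preference, so every advantage is at most $\mathbb E|Y|/D=O(D^{-1/2})$.

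Now let $f=f_w$. Then $\lambda_k=0$ unless $k$ is one of the $N_i$. Put $r_j=r(k_j)$. In the interval containing $k_j$, the $\lambda_k$ add up to at most $\sqrt2\,r_j$, and $r(k)\le\sqrt2\,r_j$. By (2), $\sum_jr_j^2\ge1/2$. The definition of $r$ gives $\sum_jr_j=O(m)$. Moreover $\hat f\cdot\hat T_{k_j}\ge cr_j$, so (T) gives $\mathbb E[fT_{k_j}]\ge cr_j^2$.

For bounded $D$, the procedure $Y/D$ therefore suffices. For large $D$, take $g=\tanh(Y/\sigma)$. We may assume $\mathbb E[fg]\le3/\sigma$. For each $k=N_i$, argue as in Step 1, with $K$ reduced to the $k_j$ in the same interval as $k$. This gives $\mathbb E[T_kg]\ge c/\sigma$, so $m=O(\ln D)$ by Lemma 6.

For a small constant $c'$, the set $K=\{k_j:r_j\ge c'/m\}$ has $O(m^2)$ elements and contributes at least $1/4$ to $\sum_jr_j^2$. Lemma 5 yields $\sigma\mathbb E[fg]\ge c-O((\ln D)^4/\sqrt D)$. $\square$

*Theorem 4.* Encode a plain comparison by the finitely supported function $v:\mathbb Q\to\mathbb Z$ that gives, on each level, the number of pros of $A$ minus that of $B$. We write $v$ as the word of its nonzero values, read from the top. Let $\mathcal P$ be the set of those $v$ for which $A\succ B$. By ordinality, membership in $\mathcal P$ only depends on the word.

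Given $v^1,\dots,v^r\in\mathcal P$, there is a chain $A_0\succ\dots\succ A_r$ with these successive differences. Indeed, let each option consist of an initial segment of a fixed long list of pros on each relevant level, and use preferential independence. So transitivity makes $\mathcal P$ closed under addition, and $0\notin\mathcal P$.

A nonzero $v$ whose running count is never negative is a sum of words $(1)$ and $(1,-1)$, so it belongs to $\mathcal P$ by efficiency. Consequently, $v\in\mathcal P$ whenever its running count is everywhere at least that of some member of $\mathcal P$.

Let $h$ be the least lead in $\mathcal P$. If $h=\infty$, case 1 holds. Otherwise take $u\in\mathcal P$ with lead $h$, and any $z\in\mathcal P$ with positive deficit. Let the integer $N\ge1$ bound the running counts of $u$ and $z$ from above.

**Claim.** *If $\operatorname{def}(v)>0$, $\operatorname{lead}(v)\ge h$, and some integer $J\ge\operatorname{def}(v)/\operatorname{def}(z)$ satisfies*
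$$\operatorname{bal}(v)\ge N^2+N+(J-1)\operatorname{bal}(z),$$
*then $v\in\mathcal P$.*

We place $N$ copies of $u$ and $J$ copies of $z$ on the scale so that their joint count never exceeds that of $v$. Choose an open interval of levels on which the count of $v$ equals its lead and has not yet been negative.

In this interval, place the copies of $u$ one after another, each up to its first negative count. The joint count stays at most $h$ and ends at most $-N$. Next, in the same interval, place the copies of $z$ one after another, each up to its minimum. The joint count stays at most $0$ and ends at most $-J\operatorname{def}(z)\le-\operatorname{def}(v)$. It keeps this value through all remaining levels of $v$.

Below these levels, complete the copies one after another. At any time, the copies of $u$ contribute at most $N^2$, one copy of $z$ contributes at most $N$, and each other copy of $z$ contributes at most $\operatorname{bal}(z)$. The joint count is thus at most $\operatorname{bal}(v)$, which proves the claim.

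Suppose some $z\in\mathcal P$ has negative balance. Taking $J$ large shows that $\mathcal P$ consists exactly of the nonzero $v$ with lead at least $h$. If $h=0$, then both $(-1)$ and $(1)$ are in $\mathcal P$, and so is $0$. Hence $h\ge1$, and case 1 holds.

Otherwise, let $\gamma\ge0$ be the infimum of $\operatorname{bal}(z)/\operatorname{def}(z)$ over the $z\in\mathcal P$ with positive deficit. The necessary conditions of case 2 hold by definition. Given $\gamma'>\gamma$, choose $z$ with ratio at most $\gamma'$, and apply the claim with $J=\lceil\operatorname{def}(v)/\operatorname{def}(z)\rceil$. This gives the converse with $b_0=N^2+N$.

Under homogeneity, $v\in\mathcal P$ as soon as a positive multiple of $v$ is. This removes $b_0$ when $\operatorname{bal}>\gamma\operatorname{def}$. If $h<\infty$, it also puts $(1,-2,t)$ in $\mathcal P$ for large $t$, so $h\le1$. $\square$

*Corollary 1.* By the chain construction, acyclicity implies that no nonempty sum of members of $\mathcal P$ is zero. The preceding proof therefore applies to the set of these sums. In case 1 all leads are at least $1$, and in case 2 all balances are nonnegative. $\square$

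*Theorem 5.* For the upper bounds we take all $n$ arguments to be pros. Then $x$ is a plain comparison, and $g(x)=\mathbf 1_{\mathcal P}(x)-\mathbf 1_{\mathcal P}(-x)$.

**1. Acyclic rules.** By Corollary 1, $gt\ge0$ everywhere, for $t=T_1$ or for $t=T_n$. Hence
$$gH\le\tfrac12(|H|+tH)+|H|\,\mathbf 1_{t=0}.$$
We have $\mathbb E[tH]=O(1)$ by Lemma 3, and $\Pr(t=0)\le n^{-1/2}$. So (1) gives $\operatorname{Adv}(g)\le(\frac12+o(1))V_n$.

Conversely, let $g^*$ be the two-valued procedure of Theorem 2. Prefer $A$ to $B$ when Lexi does, except when they differ on exactly $n\ge3$ arguments of distinct levels and $g^*$ favors $B$. This rule is qualitative, and it is acyclic because it is contained in Lexi. Its procedure is $(T_1+g^*)/2$, whose advantage is at least $\operatorname{Adv}(g^*)/2$.

**2. Transitive homogeneous rules.** We test against $T_k$ with $k=\lfloor\sqrt n\rfloor$, noting that $\mathbb E[gT_k]=2\mathbb E[\mathbf 1_{\mathcal P}T_k]$. In case 1 of Theorem 4, either $h=1$ and $g=T_1$, or $h=\infty$ and $\Pr(x\in\mathcal P)=O(n^{-1/2})$ by the reflection principle. Both give $\mathbb E[gT_k]=O(n^{-1/4})$.

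In case 2, let $\theta=\gamma/(1+\gamma)$ and $Z=(1-\theta)\operatorname{bal}-\theta\operatorname{def}$. Membership in $\mathcal P$ requires $Z\ge0$ and the lead condition, which is void if $h=0$ and reads $x_1=1$ if $h=1$. Conversely, $Z>0$ and the lead condition imply membership.

Let $Z'$ be the same quantity for $(x_{k+1},\dots,x_n)$, and let $R=\max_{j\le k}|S_j|$. Then $|Z-Z'|\le R$. So, unless $|Z'|\le R$, the indicator of $\mathcal P$ is the product of those of the lead condition and of $\{Z'>0\}$. By independence and Lemma 3,
$$\mathbb E[gT_k]=O\big(k^{-1/2}+\Pr(|Z'|\le R)\big).$$

By the reflection principle, for $0\le d\le b$, a walk of $n-k$ steps has deficit $d$ and balance $b-2d$ with probability $\Pr(S_{n-k}=b)-\Pr(S_{n-k}=b+2)$. For such a walk, $Z'=(1-\theta)b-(2-\theta)d$. Given $b$, at most $2s+1$ values of $d$ satisfy $|Z'|\le s$. The sum over $b$ telescopes and gives $\Pr(|Z'|\le s)=O((s+1)/\sqrt n)$. Since $R$ is independent of $Z'$ and $\mathbb ER\le2\sqrt k$, we obtain $\mathbb E[gT_k]=O(n^{-1/4})$.

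Conversely, prefer $A$ to $B$ when Lexi does and the number of pros minus the number of cons is at least as large for $A$ as for $B$. This rule is qualitative, homogeneous and transitive. Its procedure equals $(T_1+T_n)/2$ unless $S_n=0$. It thus suffices to show that $\hat f_1+\mathbb E[fT_n]\ge cn^{-1/4}$ for $f=f_w$. Both terms are nonnegative, so we may assume $\hat f_1\le n^{-1/4}$.

Let $j=\lceil n^{3/4}\rceil$. If the first $j$ coordinates carry half of $\|\hat f\|^2$, then $\sum_{i\le j}\hat f_i\ge1/(6\hat f_1)$. Otherwise $\hat f_j\ge(6n)^{-1/2}$. In both cases $\sum_{i\le j}\hat f_i\ge cn^{1/4}$.

Let $\pi_0\asymp n^{-1/2}$ be the largest point probability of $S_{n-j}$. For $t$ of the right parity, $\Pr(S_{n-j}=t)=\pi_0(1+O(t^2/n))$. Summing over $t$ gives
$$\mathbb E[T_n\mid x_1,\dots,x_j]=\pi_0S_j+O(|S_j|^3n^{-3/2}).$$
Applying (H) conditionally on $x_1,\dots,x_j$, we conclude that, for large $n$,
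$$\mathbb E[fT_n]\ge\pi_0\sum_{i\le j}\hat f_i-O(n^{-3/8})\ge cn^{-1/4}.$$

**3. Weak orders.** For a weak order, $-v\notin\mathcal P$ and $u\in\mathcal P$ imply $v+u\in\mathcal P$. If $(-1,2)\notin\mathcal P$, then $(1,-2,1,-1)\in\mathcal P$. This word has lead $1$ and negative balance, so Theorem 4 gives $g=T_1$.

If $(-1,2)\in\mathcal P$, then $h=0$, so all balances in $\mathcal P$ are nonnegative. Every $v$ with positive balance is then in $\mathcal P$. Otherwise, adding $(1,-1)$ to $-v$ would give a member with negative balance. Thus $g=T_n$ unless $S_n=0$.

In both cases Proposition 1 gives $\operatorname{Adv}(g)=O(n^{-1/2})$. The same proposition shows that Lexi reaches this order. $\square$
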